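\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof of the Scaling Rule for Energy of\\ Fully Parallel VLSI Polar Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is shown that a fully parallel Thompson-model circuit that computes
Arikan's polar encoding function, with block length $N$ and any fixed rate
$R>0$, has area $A$ and running time $T$ with $AT^{2}\ge\Omega(N^{2})$. At
switching activity factor $q$ it therefore takes energy
$E\ge\Omega(qN^{3/2})$. Blake and Kschischang stated these scaling rules for
$R>1/2$. The present proof bisects the inputs instead of the outputs, and uses
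one rank inequality with a short inductive proof. The rank lemma in the 2016
argument is shown to be false, even for the balanced cuts to which it was
applied. The leading constants obtained here are at least the ones originally
stated when $1/2<R\le2-\sqrt{2}$. At higher rates they are smaller, by a
factor of at most $4$ for $AT^{2}$ and at most $2$ for $E$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ollowing} work on the energy that coding circuits spend in
moving information \cite{Grover,BKdecoders,BKpolar}, we give a short proof of
the lower bound scaling rule for polar encoders. Blake and Kschischang
\cite[Theorem 1]{BKpolar} state that a fully parallel polar encoder of block
length $N$ and rate $R>1/2$, with area $A$, running time $T$ and switching
activity factor $q$, satisfies
\begin{equation}
AT^{2}\ge\frac{(2R-1)^{2}N^{2}}{64}=\Omega(N^{2}),\qquad
E\ge q\,\frac{(2R-1)N^{3/2}}{8}=\Omega(qN^{3/2}).
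\label{eq:original}
\end{equation}
(The sign of $2R-1$ in the energy bound is taken from the last line of their
proof.) They bisect the output nodes, bound the ranks of two complementary
submatrices of the full generator matrix, and then subtract one for each frozen
row. The subtraction is what forces $R>1/2$. Their rank bound, however, has
counterexamples, so a different one is needed.

We bisect the input nodes. If the two sides of a cut hold the sets $X$ and $Y$
of information bits, we show that at least $|X||Y|/N$ bits must cross the cut,
wherever the outputs lie. The frozen rows never enter the argument, and both
scaling rules follow at every fixed positive rate. When the number $RN$ of
information bits is even, our bounds read
\begin{equation}
AT^{2}\ge\frac{R^{4}N^{2}}{256},\qquad E\ge q\,\frac{R^{2}N^{3/2}}{16}.
\label{eq:new}
\end{equation}

In one respect this falls short of (\ref{eq:original}). Our bounds imply the
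constants of (\ref{eq:original}) for $1/2<R\le2-\sqrt{2}$, but over the whole
range $R>1/2$ we prove (\ref{eq:original}) only with $256$ and $16$ in place of
$64$ and $8$. At rate $1$ the difference is exactly the factor by which the rank
bound of \cite{BKpolar} fails asymptotically on balanced cuts. We do not treat
the decoder bounds of that paper.

Section~\ref{sec:prior} describes the origins of the ideas we use, and
Section~\ref{sec:model} fixes the circuit model. The proof is in
Section~\ref{sec:lower}, with Thompson's layout lemma proved in the Appendix so
that no outside result is needed. Section~\ref{sec:upper}, on which the proof
does not depend, gives the counterexamples and compares the constants.
Section~\ref{sec:future} lists open questions.

\emph{Notation:} We write $[N]=\{1,\ldots,N\}$ and $\bar{C}=[N]\setminus C$.
For a vector $u$ and a matrix $G$, the symbol $u(X)$ denotes the entries of $u$
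indexed by $X$, and $G(X,C)$ the submatrix of $G$ with row set $X$ and column
set $C$. Ranks are over $\mathbb{F}_{2}$, and a matrix without rows or without
columns has rank $0$. Constants hidden by $\Omega(\cdot)$ may depend on $R$.

\section{Prior Related Work}\label{sec:prior}

The encoding function we study is Arikan's \cite{Arikan}. The method of
bounding $AT^{2}$ through the information that crosses a bisection is
Thompson's \cite{Thompson}. Its application to polar encoders, including the
plan of bounding a sum of two ranks by induction on a block triangular form, is
due to Blake and Kschischang \cite{BKpolar}. They returned to the subject in the
journal paper \cite{BKjournal}, whose text we have not examined. Our comments on
their proof concern the arXiv version \cite{BKpolar} only.

Our rank inequality, Lemma~\ref{lem:rank}, combines two ideas from extremal set
theory. The first is shifting, which replaces the two halves of a set family by
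their union and their intersection. Repeated shifting of a subset of the Boolean
cube produces a downward-closed monomial basis for the functions on that subset.
See Moran and Rashtchian \cite[Theorem 3.2]{MoranRashtchian}, who credit an
equivalent result to M\'esz\'aros, and the earlier related work of Anstee,
R\'onyai and Sali \cite{ARS}. The second is the inequality of Harris
\cite{Harris} and Kleitman \cite{Kleitman}, by which two downward-closed families
are nonnegatively correlated. Lemma~\ref{lem:rank} can be deduced from these two
results. We instead merge their inductions into one, which is shorter. We know
of no earlier application of this combination to encoder circuits.

The examples in Section~\ref{sec:upper} use the tribes function of Ben-Or and
Linial \cite{BenOrLinial}. Corollary~\ref{cor:activity} counts the total
distance travelled by bits, as in Grover's model \cite{Grover}, and does so by
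summing over many cuts, as is done for decoders in \cite[Appendix A]{BKpolar}.

\section{Computational Model}\label{sec:model}

We work in the Thompson model as it is used in \cite{BKdecoders,BKpolar}. A
circuit consists of nodes and wires on a grid of unit squares. An occupied square
holds one node, a piece of wire, or a wire crossing, and each side of a square is
crossed by at most one wire. The area $A$ is the number of occupied squares. A
computation lasts $T$ clock cycles. In each cycle a wire carries at most one bit
in each direction, on a schedule that does not depend on the data, and nodes have
no other way to communicate. The energy is $E=qAT$, where the switching activity
factor $q$ is the average fraction of the area that is active in a cycle.

As in \cite[Theorem 1]{BKpolar}, circuits compute their function without error
and are \emph{fully parallel}: each input bit enters at one node of its own, and
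each output bit appears at a node of its own. An input node may also be an output
node. In particular, a circuit with $N$ outputs has $A\ge N$. Since there are no
errors, any random choices made by the nodes can be fixed in advance.

\begin{defn}
A \emph{cut} is a partition of the nodes into two sides, and its \emph{width} is
the number of wires that join nodes on different sides. In a circuit with $K$
input nodes, a cut \emph{bisects the inputs} if one side contains exactly
$\lfloor K/2\rfloor$ of them.
\end{defn}

\begin{lem}[Thompson \cite{Thompson}]\label{lem:thompson}
In a circuit of area $A$, some cut of width at most $2\sqrt{A}$ bisects the
inputs.
\end{lem}
\begin{IEEEproof}
A proof is included in the Appendix.
\end{IEEEproof}

\section{Polar Encoders Lower Bound}\label{sec:lower}

\subsection{A Property of the Generator Matrix}

\begin{defn}[\cite{Arikan}]
Let $N=2^{n}$, and define $N\times N$ matrices by
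\[
F_{0}=[1],\qquad
F_{n}=\begin{bmatrix}F_{n-1}&0\\ F_{n-1}&F_{n-1}\end{bmatrix}.
\]
The \emph{polar generator matrix} $G_{n}$ is $F_{n}$ with its rows in
bit-reversed order.
\end{defn}

\begin{lem}\label{lem:rank}
For all $X,Y,C\subseteq[N]$,
\[
\rank G_{n}(X,C)+\rank G_{n}(Y,\bar{C})\ge\frac{|X||Y|}{N}.
\]
\end{lem}

The sets $X$ and $Y$ may overlap. This freedom is what allows the induction to
go through.

\begin{IEEEproof}
Permuting rows does not change the sizes of row sets, so we may prove the claim
for $F_{n}$. We use induction on $n$. If $n=0$ and $X,Y$ are both nonempty, one
of the two submatrices is $[1]$. If $X$ or $Y$ is empty there is nothing to
prove.

Let $n\ge1$ and $F=F_{n-1}$. Split each $Z\subseteq[N]$ into its halves
$Z_{1}=Z\cap[N/2]$ and $Z_{2}=\{i\in[N/2]:i+N/2\in Z\}$, and put
$Z^{+}=Z_{1}\cup Z_{2}$ and $Z^{-}=Z_{1}\cap Z_{2}$. Then
$|Z^{+}|+|Z^{-}|=|Z|$ and $|Z^{+}|\ge|Z^{-}|$.

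In the matrix on the left below, each $i\in X^{-}$ labels both an upper row and
a lower row. Subtract the upper row from the lower one, and move the result to
the bottom. The unchanged rows are labelled by the elements of $X^{+}$, once
each. Up to the order of the rows, the effect is
\[
F_{n}(X,C)=
\begin{bmatrix}F(X_{1},C_{1})&0\\ F(X_{2},C_{1})&F(X_{2},C_{2})\end{bmatrix}
\quad\longrightarrow\quad
\begin{bmatrix}F(X^{+},C_{1})&*\\ 0&F(X^{-},C_{2})\end{bmatrix}.
\]
Nonsingular square submatrices of the two diagonal blocks combine into a
nonsingular submatrix of the whole. This gives the first inequality below, and
the second follows in the same way:
\begin{align*}
\rank F_{n}(X,C)&\ge\rank F(X^{+},C_{1})+\rank F(X^{-},C_{2}),\\
\rank F_{n}(Y,\bar{C})&\ge\rank F(Y^{+},\bar{C}_{1})+\rank F(Y^{-},\bar{C}_{2}).
\end{align*}
Here $\bar{C}_{j}$ is the complement of $C_{j}$ in $[N/2]$. Add the two lines,
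and apply the induction hypothesis to $(X^{+},Y^{+},C_{1})$ and to
$(X^{-},Y^{-},C_{2})$. The sum is at least
\[
\frac{|X^{+}||Y^{+}|+|X^{-}||Y^{-}|}{N/2}
=\frac{|X||Y|+\bigl(|X^{+}|-|X^{-}|\bigr)\bigl(|Y^{+}|-|Y^{-}|\bigr)}{N}
\ge\frac{|X||Y|}{N}.
\]
\end{IEEEproof}

\subsection{Encoder Circuit Lower Bounds}

\begin{defn}[\cite{Arikan}]
Fix any set $\mathcal{A}\subseteq[N]$ of $K$ free indices and any values for the
frozen bits $u(\bar{\mathcal{A}})$. A \emph{polar encoder} of rate $R=K/N$ is a
circuit that takes the $K$ bits $u(\mathcal{A})$ as inputs and outputs the $N$
bits of $uG_{n}$.
\end{defn}

\begin{lem}\label{lem:cut}
Suppose that a cut of a fully parallel polar encoder has the inputs indexed by
$X$ on its first side and those indexed by $Y$ on its second side. Then the two
sides exchange at least $|X||Y|/N$ bits.
\end{lem}
\begin{IEEEproof}
Let $C$ index the outputs on the second side. Hold $u(Y)$ fixed and let $u(X)$
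vary. These outputs equal $u(X)G_{n}(X,C)$ plus a constant vector, so they take
$2^{\rank G_{n}(X,C)}$ different values. They are also determined by the bits
that the second side receives. That side therefore receives at least
$\rank G_{n}(X,C)$ bits. By symmetry, the first side receives at least
$\rank G_{n}(Y,\bar{C})$ bits. Now apply Lemma~\ref{lem:rank}.
\end{IEEEproof}

\begin{thm}\label{thm:main}
Consider a fully parallel polar encoder of block length $N$ with $K=RN$ free
indices, and let $\beta=\lfloor K^{2}/4\rfloor/N$. Then
\[
AT^{2}\ge\frac{\beta^{2}}{16}\qquad\text{and}\qquad
E\ge q\,\frac{\beta\sqrt{N}}{4}.
\]
For even $K$ these are the bounds (\ref{eq:new}). Whenever $R$ is bounded away
from $0$, they give $AT^{2}\ge\Omega(N^{2})$ and $E\ge\Omega(qN^{3/2})$.
\end{thm}
\begin{IEEEproof}
By Lemma~\ref{lem:thompson}, some cut of width $\omega\le2\sqrt{A}$ bisects the
inputs. At most $2\omega T$ bits cross it, so Lemma~\ref{lem:cut} gives
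\begin{equation}
\beta=\frac{\lfloor K/2\rfloor\lceil K/2\rceil}{N}\le2\omega T\le4\sqrt{A}\,T.
\label{eq:chain}
\end{equation}
Squaring gives the first bound. Since $A\ge N$, we also have
$E=qAT\ge q\sqrt{N}\sqrt{A}\,T\ge q\beta\sqrt{N}/4$.
\end{IEEEproof}

This completes the proof of the scaling rules. Because Lemma~\ref{lem:cut}
applies to unbalanced cuts too, it also gives an energy bound that needs neither
Lemma~\ref{lem:thompson} nor a lower bound on $q$.

\begin{cor}\label{cor:activity}
Suppose that a square counts as active in every cycle in which a bit leaves it.
Then a fully parallel polar encoder with $K\ge1$ free indices has
\[
E\ge\frac{K(K-1)^{3/2}}{24N}.
\]
For fixed $R>0$ this is $\Omega(N^{3/2})$, whatever the value of $q$.
\end{cor}
\begin{IEEEproof}
Let $L$ be the total number of times that a bit crosses a side of a square. At
most four bits leave a square in a cycle, so $L\le4qAT=4E$. Apply
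Lemma~\ref{lem:cut} to the cut made by each horizontal and each vertical grid
line, and add the results. Two input nodes at Manhattan distance $d$ are
separated by exactly $d$ lines. Hence $NL$ is at least the sum of the distances
over all unordered pairs of input nodes.

There are $2d(d+1)\le4d^{2}$ other squares within distance $d\ge1$ of a given
square. Seen from any input node, the $m$th nearest other input node is thus at
distance at least $\sqrt{m}/2$. Therefore
\[
NL\ge\frac{K}{2}\sum_{m=1}^{K-1}\frac{\sqrt{m}}{2}\ge\frac{K(K-1)^{3/2}}{6}.
\]
\end{IEEEproof}

\section{Upper Bounds on Ranks and the Leading Constants}\label{sec:upper}

\subsection{Rectangle Pairs of Small Rank}

In the terminology of \cite{BKpolar}, the matrices $F_{n}(X,C)$ and
$F_{n}(\bar{X},\bar{C})$ form a \emph{rectangle pair}. Let $\rho(X,C)$ be the sum
of their ranks. Lemma~3 of that paper asserts that $\rho(X,C)\ge N/2$ for all $X$
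and $C$. This fails for $X=[N]$ and $C=\emptyset$. The derivation of
(\ref{eq:original}) needs only the case $|C|=N/2$, but we now show that this case
fails as well.

Let $n=wt$ and $M=2^{w}$, where $w,t\ge1$. The matrix $F_{n}$ is the $t$th
Kronecker power of $F_{w}$, so its rows and columns can be indexed by $[M]^{t}$.

\begin{lem}\label{lem:tribes}
The set $D=[M-1]^{t}$ satisfies $\rho(D,\bar{D})\le(M-1)^{t}-(M-2)^{t}$.
\end{lem}
\begin{IEEEproof}
The last column of $F_{w}$ is zero outside the last row, so
$F_{n}(D,\bar{D})=0$. The last row of $F_{w}$ consists of ones. Each row of
$F_{n}(\bar{D},D)$ is therefore a Kronecker product of $t$ vectors of length
$M-1$, at least one of which is the all-ones vector. Such a row is orthogonal to
$V^{\otimes t}$, where $V\subseteq\mathbb{F}_{2}^{M-1}$ is the space of vectors
of even weight. Thus $F_{n}(\bar{D},D)$ has $(M-1)^{t}$ columns and a kernel of
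dimension at least $(M-2)^{t}$.
\end{IEEEproof}

Moving one index into or out of $X$ or $C$ adds a row or column to one matrix of
the pair and removes one from the other. It therefore raises $\rho(X,C)$ by at
most $1$.

\begin{example}
Take $w=t=2$, so that $N=16$, $|\bar{D}|=7$ and $\rho(D,\bar{D})\le5$. Adding any
one index to $\bar{D}$ gives a set $C$ with $|C|=8$ and $\rho(D,C)\le6<N/2$.
\end{example}

\begin{example}\label{exa:tight}
Take $t=\lceil M\ln2\rceil$ and let $w\to\infty$. Then $(M-1)^{t}/N\to1/2$ and
$(M-2)^{t}/N\to1/4$. Moving $o(N)$ indices turns $D$ and $\bar{D}$ into sets $X$
and $C$ of size exactly $N/2$ with $\rho(X,C)\le N/4+o(N)$. The lower bound $N/4$
from Lemma~\ref{lem:rank} is thus asymptotically tight along this sequence of
block lengths, even when inputs and outputs are both bisected.
\end{example}

\subsection{Comparison of Constants}

These examples refute a step in the derivation of (\ref{eq:original}). They do
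not refute (\ref{eq:original}) itself. The next corollary records how much of its
constants our argument recovers. Parts (a) and (b) concern the model of
Section~\ref{sec:model}, and parts (c) and (d) concern two variants of it.

\begin{cor}\label{cor:constants}
For a fully parallel polar encoder with $N\ge2$ and $R>1/2$, the inequalities
(\ref{eq:original}) hold
\begin{itemize}
\item[(a)] with $256$ and $16$ in place of $64$ and $8$, in all cases;
\item[(b)] as written, if $R\le2-\sqrt{2}$;
\item[(c)] as written, if each wire carries at most one bit per cycle in total;
\item[(d)] with their right sides divided by $(1+N^{-1/2})^{2}$ and by
$1+N^{-1/2}$ respectively, if $A$ is taken to be the area of a grid rectangle
enclosing the circuit.
\end{itemize}
\end{cor}
\begin{IEEEproof}
Put $\beta_{0}=K-N/2$. Since $A\ge N$, both inequalities in (\ref{eq:original})
follow from $\sqrt{A}\,T\ge\beta_{0}/4$. The number $N\beta_{0}/2$ is an integer,
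and
\[
\frac{K^{2}}{4}-\frac{N\beta_{0}}{2}=\frac{(N-K)^{2}}{4},\qquad
\frac{K^{2}}{4}-N\beta_{0}=\frac{N^{2}(R^{2}-4R+2)}{4}.
\]
Hence $\beta\ge\beta_{0}/2$ always, and $\beta\ge\beta_{0}$ if $R\le2-\sqrt{2}$.
With (\ref{eq:chain}) this proves (a) and (b). In case (c), the chain
(\ref{eq:chain}) becomes $\beta\le\omega T\le2\sqrt{A}\,T$. In case (d), orient
the rectangle so that its height is at most $\sqrt{A}$. Take its squares column
by column, each column from the top, until $\lfloor K/2\rfloor$ input nodes have
been taken. This cut has width at most $\sqrt{A}+1\le(1+N^{-1/2})\sqrt{A}$, so
$\beta\le2(1+N^{-1/2})\sqrt{A}\,T$.
\end{IEEEproof}

\section{Future Work}\label{sec:future}

We do not know whether the constants in (\ref{eq:original}) are valid for
$R>2-\sqrt{2}$ in the model of Section~\ref{sec:model}. By
Example~\ref{exa:tight}, a proof at rate $1$ cannot come from improving the rank
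bound for arbitrary bisections.

The row operation in Lemma~\ref{lem:rank} uses the form of Arikan's $2\times2$
kernel, and it would be useful to have a similar inequality for larger kernels.
Our bounds also concern the particular map $u\mapsto uG_{n}$. They do not address
other encoding maps for the same code, such as systematic ones.

\appendix[Proof of Lemma~\ref{lem:thompson}]

\begin{IEEEproof}
We follow Thompson's zigzag argument \cite{Thompson}. Let $\omega$ be the least
width of a cut that bisects the inputs, and let $k=\lfloor K/2\rfloor$. We must
show that $A\ge\omega^{2}/4$. We may assume $\omega\ge2$, and hence $k\ge1$.
Number the columns of the grid so that column $0$ is the leftmost one that,
together with the columns to its left, holds at least $k$ input nodes. For
$i\ge0$, let $a_{i}$ count the occupied squares whose column number is $\pm i$.

For $i\ge1$, consider the strip formed by the $2i-1$ columns strictly between
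$-i$ and $i$. Take all squares to the left of the strip, and all squares of the
strip in rows above the circuit. Then add the remaining squares of the strip row
by row from the top, each row from left to right, until exactly $k$ input nodes
have been taken. The resulting region defines a cut that bisects the inputs, so
wires cross at least $\omega$ unit sides of its boundary.

This boundary consists of $2i-1$ horizontal sides, at most one vertical side
inside the strip, and vertical sides on the two borders of the strip. The border
sides that are crossed by wires belong to distinct occupied squares in columns
$\pm i$. Therefore $\omega\le a_{i}+2i$. When $i=1$, the boundary has one
horizontal side, and its vertical sides belong to distinct squares of column $0$.
Therefore $\omega\le a_{0}+1$ as well. Adding these bounds gives
\[
A=\sum_{i\ge0}a_{i}\ge\omega-1+\sum_{i=1}^{\lfloor\omega/2\rfloor}(\omega-2i)
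\ge\omega-1+\frac{\omega(\omega-2)}{4}\ge\frac{\omega^{2}}{4}.
\]
\end{IEEEproof}

\end{document}
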